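# Minimum Bayes factors for nonparametric hierarchical mixtures: null limit laws and a failure of model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture with known mixing distribution $P_0$ can be compared with a family of nonparametric mixtures centred at $P_0$ by minimizing the Bayes factor over the family. We study this minimum when the parametric model is true. Suppose that $P_0$ has a density bounded above and below on a compact box, and that the kernel satisfies analyticity and moment conditions, as do the normal location kernel in any dimension, the Poisson kernel and the one-parameter gamma kernels. Then the minimum over *all* species sampling priors converges in law to a positive random variable, whose distribution function is $\varepsilon^{1+o(1)}$ near zero. For normalized generalized gamma processes the limit involves tempered 1-stable random measures and differs from the limit for Dirichlet processes. The outcome is different for the gamma kernel with independent gamma distributions on shape and rate, and for the conjugate normal location-scale model. There the minimum over normalized generalized gamma processes tends to zero in probability, so that the true model is eventually rejected at any fixed threshold.

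**Keywords:** Bayes factor, empirical Bayes, goodness of fit, normalized generalized gamma process, robust Bayesian analysis, species sampling models.

**AMS 2020 Mathematics Subject Classification:** 62G10, 62F15, 62G20, 60G57.

## 1 Introduction

This paper is concerned with the choice between a parametric mixture and the nonparametric hierarchical mixtures centred on it. Argiento, Guglielmi and Pievatolo (2008) take a normalized generalized gamma (NGG) process with mean $P_0$ as mixing measure. They regard the Bayes factor (BF) of the model $P=P_0$ against this alternative as a function of the two parameters $(\sigma,\kappa)$ of the process. The minimizer is selected if the minimum is below 1, and the parametric model is kept otherwise. Berger and Guglielmi (2001) had used a similar minimum for Pólya tree alternatives. To interpret such a number one has to know how small it can be when the parametric model is correct.

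For finite-dimensional alternatives, lower bounds on BFs go back to Edwards, Lindman and Savage (1963) and Berger and Sellke (1987). Good (1967) used the optimized BF of a symmetric Dirichlet prior as a test statistic for multinomial data. For nonparametric alternatives, the theory known to us treats one prior at a time. Dass and Lee (2004) prove consistency for a point null, and Ghosal, Lember and van der Vaart (2008) consider composite nulls. Tokdar and Martin (2021), Hairault, Robert and Rousseau (2022) and Ascolani (2026) study BFs or marginal likelihoods of Dirichlet process mixtures. Aerts, Claeskens and Hart (2004) find null distributions for tests based on BIC approximations. These results do not control a minimum over a family of priors which accumulates at the null model.

Our first result concerns a class much larger than the NGG family. We minimize over all species sampling priors with mean $P_0$, so that the whole sequence of weights may be chosen after seeing the data. For analytic kernels with estimable moments, and $P_0$ with a density bounded above and below on a compact box, this minimum stays bounded away from zero in probability. We find its limit law, and show that to first order on the logarithmic scale it can be read as a $p$-value. The same theorem gives the limit of the BF surface of the NGG family. Part of this surface lies at $1-\sigma\asymp n^{-1/2}$, $\kappa\asymp n^{1/2}$, where the fluctuations of the prior are not Gaussian.

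Our second result concerns the model actually fitted by Argiento *et al.* (2008), where $P_0$ has unbounded support. There the minimum over $(\sigma,\kappa)$ tends to zero under the parametric model, for every choice of the hyperparameters of $P_0$. The same happens for normal kernels with a normal–inverse-gamma $P_0$. This recalls the divergence of the mixture likelihood ratio found by Hartigan (1985), although here the locations of the components are integrated out.

The first result rests on a comparison of two quantities. If the weights have Euclidean norm $S/\sqrt n$ and the kernel has $d$ parameters, fitting the noise raises the log likelihood by at most a multiple of $(\log S)^{d+1/2}$. To collect this gain, the randomly placed atoms must form an accurate quadrature rule for $P_0$. We show that this has probability at most $\exp\{-c(\log S)^{d+3/4}\}$, whatever the weights.

Section 2 sets out the models. Section 3 gives a uniform approximation of the BF, and Section 4 derives the limit laws. Section 5 treats the gamma and conjugate normal models and gives a threshold valid for every kernel. All proofs are in the Appendix.

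## 2 Hierarchical mixtures and their Bayes factors

Let $k(v;\theta)>0$, $\theta\in\Theta$, be jointly measurable densities with respect to a $\sigma$-finite measure on a Euclidean sample space. Let $P_0$ be a non-atomic probability on $\Theta$. Write $g_P(v)=\int k(v;\theta)P(d\theta)$ and $g_0=g_{P_0}$. The nonparametric model is
$$V_1,\dots,V_n\mid P\overset{iid}{\sim}g_P,\qquad P\sim q .$$
Unless we say otherwise, **the data are i.i.d. from $g_0$**, with probability $\mathbb P_0$ and expectation $\mathbb E_0$. The letters $c,C$ denote positive constants which may change from line to line.

### 2.1 The mixing measure

A *species sampling prior* with mean $P_0$ (Pitman, 1996) is the law of
$$P=\sum_{l\ge1}p_l\delta_{\tau_l}+\Big(1-\sum_{l\ge1}p_l\Big)P_0 .$$
Here $p_1\ge p_2\ge\dots\ge0$ are random with $\sum p_l\le1$, and the $\tau_l$ are i.i.d. from $P_0$, independently of $p=(p_l)$. The class $\mathcal S$ of these priors contains the Dirichlet and Pitman–Yor processes, the homogeneous normalized random measures and the finite mixtures with i.i.d. atoms, with arbitrary hyperpriors on the weights.

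For $\sigma\in[0,1)$ and $\kappa>0$, the weights of the $NGG(\sigma,\kappa,P_0)$ process are the normalized points of a Poisson process with intensity
$$\frac{\kappa}{\Gamma(1-\sigma)}\,s^{-1-\sigma}e^{-s}\,ds,\qquad s>0;$$
see Brix (1999) and Lijoi, Mena and Prünster (2007). We call this family $\mathcal N$. The Dirichlet processes, for which $\sigma=0$, form the subfamily $\mathcal D$.

### 2.2 The minimum Bayes factor

For a density $g$ put $F_n(g)=\prod_{i\le n}g(V_i)/g_0(V_i)$. The BF of the parametric model against $q$, and its minimum over a class $\mathcal Q$, are
$$BF_n(q)=\Big\{\int F_n(g_P)\,q(dP)\Big\}^{-1},\qquad \underline{BF}_n(\mathcal Q)=\inf_{q\in\mathcal Q}BF_n(q).$$

Let $\mathsf H$ be the space of centred functions in $L^2(g_0)$. Define an operator $\mathcal C$ on $\mathsf H$ by
$$\langle f,\mathcal Cf\rangle=\int\{\mathbb E_\theta f(V)\}^2P_0(d\theta),\tag{1}$$
where $\mathbb E_\theta$ refers to $k(\cdot;\theta)$. By Jensen's inequality $\mathcal C$ has norm at most 1. When it is compact, its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the squared canonical correlations between $\theta$ and $V$.

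## 3 Limit of the Bayes factor surface

### 3.1 Assumptions

In this section and the next we assume the following. Any compact box reduces to the one in (A1) by rescaling.

**(A1)** $\Theta=[-1,1]^d$, and $P_0$ has a density bounded above and away from zero.

**(A2)** The functions $k(v;\cdot)$ extend holomorphically to a common complex neighbourhood $O$ of $\Theta$, and $\mathbb E_0\sup_{z\in O}|k(V;z)/g_0(V)|^4<\infty$.

**(A3)** For each multi-index $\alpha\ne0$ there is $h_\alpha$ with $\mathbb E_\theta h_\alpha(V)=\theta^\alpha$ and $\mathbb E_\theta h_\alpha(V)^2\le H_{|\alpha|}^2$ on $\Theta$, where $H_m=(m+1)^{Cm}$.

Given (A1), condition (A2) holds for an exponential family whose natural parameter is analytic in $\theta$ and stays in the interior of its domain. Indeed, let $t(v)$ be the sufficient statistic and $\varepsilon>0$. For $z$ close to $\theta'\in\Theta$ we have $|k(v;z)|\le Ce^{\varepsilon|t(v)|}k(v;\theta')$. Averaging over such $\theta'$ gives $|k(v;z)|\le C_\varepsilon e^{\varepsilon|t(v)|}g_0(v)$.

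Condition (A3) holds for the normal kernel with known covariance, the Poisson kernel, the gamma kernel indexed by its scale or by its shape, and products of these. In each case $V$ has an exponential moment uniformly in $\theta$, and $h_\alpha$ can be taken to be a polynomial of degree $|\alpha|$ with coefficients at most $(|\alpha|+1)^{C|\alpha|}$.

### 3.2 The limiting surface

By (A2), for some $\rho>1$ the expansion in tensor Chebyshev polynomials has the form
$$\frac{k(v;\theta)}{g_0(v)}=\sum_\alpha\rho^{-|\alpha|}\chi_\alpha(v)T_\alpha(\theta),\qquad|\chi_\alpha(v)|\le\rho^{-|\alpha|}\bar\chi(v),\quad\mathbb E_0\bar\chi^4<\infty.\tag{2}$$
The left side has mean 1 for every $\theta$, so $\mathbb E_0\chi_0=1$ and $\mathbb E_0\chi_\alpha=0$ for $\alpha\neq0$. In the space $\ell^2$ indexed by $\alpha\ne0$, put
$$\chi(v)=(\chi_\alpha(v))_\alpha,\qquad\phi(\theta)=\Big(\rho^{-|\alpha|}\Big\{T_\alpha(\theta)-\int T_\alpha\,dP_0\Big\}\Big)_\alpha .$$
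The map $\phi$ is bounded and Lipschitz, and
$$\frac{g_P(v)}{g_0(v)}=1+\frac{\langle x,\chi(v)\rangle}{\sqrt n},\qquad x=\sqrt n\int\phi\,dP.\tag{3}$$

Let $\Gamma$ and $\Sigma$ be the covariance operators of $\chi(V_1)$ and $\phi(\tau_1)$, and write $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$. The statistic $Z_n=n^{-1/2}\sum_i\chi(V_i)$ converges in law in $\ell^2$ to $Z\sim N(0,\Gamma)$.

The rescaled weights take values in
$$\mathcal K=\{w=(S,s):\ S\ge0,\ s_1\ge s_2\ge\dots\ge0,\ \|s\|_2\le S\},$$
with the product topology. The sets $\{S\le r\}$ are compact. For $q\in\mathcal S$, let $q^{(n)}$ be the law of $(\sqrt n\|p\|_2,\sqrt n\,p)$ on $\mathcal K$. With $G\sim N(0,\Sigma)$ independent of the $\tau_l$, define
$$x_w=(S^2-\|s\|_2^2)^{1/2}G+\sum_ls_l\phi(\tau_l).$$
This is the form of Kallenberg's (1973) representation of processes with exchangeable increments. Finally, for $z\in\ell^2$ put
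$$F_z(x)=\exp\{\langle x,z\rangle-\tfrac12\|x\|_\Gamma^2\},\qquad L_z(w)=\mathbb E\,F_z(x_w).$$
Let $C_0(\mathcal K)$ be the space of continuous functions vanishing as $S\to\infty$, with the uniform norm.

**Theorem 1.** *Assume (A1)–(A3). Then $L_{Z_n}$ and $L_Z$ belong to $C_0(\mathcal K)$ almost surely, $L_{Z_n}$ converges in law to $L_Z$ in this space, and*
$$\sup_{q\in\mathcal S}\Big|\frac1{BF_n(q)}-\int L_{Z_n}\,dq^{(n)}\Big|\longrightarrow0\quad\text{in probability.}$$

## 4 Best-fit priors under the parametric model

For $a,b\ge0$, let $q_{a,b}$ be the law of $(\|s\|_2,s)$ when $s$ lists in decreasing order the points of a Poisson process with the tempered 1-stable intensity $a\,y^{-2}e^{-by}dy$ on $(0,\infty)$. Put
$$W_{\mathcal S}=\max_{w\in\mathcal K}L_Z(w),\qquad W_{\mathcal N}=\sup_{a,b>0}\int L_Z\,dq_{a,b},\qquad W_{\mathcal D}=\max_{t\ge0}L_Z(\sqrt t,0).$$

**Theorem 2.** *Assume (A1)–(A3).*

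*(i) Jointly for $\mathcal Q=\mathcal D,\mathcal N,\mathcal S$, the minimum $\underline{BF}_n(\mathcal Q)$ converges in law to $1/W_{\mathcal Q}$, and $1\le W_{\mathcal D}\le W_{\mathcal N}\le W_{\mathcal S}<\infty$ almost surely. For fixed $\sigma_0<1$, the minimum over NGG priors with $\sigma\le\sigma_0$ converges, jointly with these, to $1/W_{\mathcal D}$.*

*(ii) For each of the three classes, $\mathbb P(1/W_{\mathcal Q}\le\varepsilon)=\varepsilon^{1+o(1)}$ as $\varepsilon\to0$.*

*(iii) $\mathbb P(W_{\mathcal N}>W_{\mathcal D})>0$.*

The operators $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and $\mathcal C$ have the same nonzero eigenvalues. A Gaussian integration therefore gives
$$L_Z(\sqrt t,0)=\prod_j(1+t\lambda_j)^{-1/2}\exp\Big\{\frac{t\lambda_jY_j^2}{2(1+t\lambda_j)}\Big\},\tag{4}$$
with $Y_j$ i.i.d. standard normal. Thus $W_{\mathcal D}$ is a functional of the kind found by Crainiceanu and Ruppert (2004) in testing a variance component.

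**Remark 1.** By (i) and (ii), the rule with threshold 1 rejects the true model with probability bounded away from zero. Any threshold tending to zero makes this probability vanish, even when the minimum is over $\mathcal S$. In the NGG family, $q_{a,b}$ arises from $\sigma=1-a/\sqrt n$ and $\kappa\sim b\sqrt n$. By (iii), with probability bounded away from zero the best fit requires $\sigma>\sigma_0$, although the data contain no ties among the latent parameters at all.

**Remark 2.** Let the data come from $g_{P_n}$, where $\sqrt n\int\phi\,dP_n\to x_0$. Expansion (10) in the Appendix gives contiguity. By Le Cam's third lemma, Theorems 1 and 2(i) then hold with $Z+\Gamma x_0$ in place of $Z$. This determines the local power.

**Remark 3.** The condition that the prior has mean $P_0$ would not suffice on its own. For a centred polynomial $f$ and large $n$, the prior giving probability $1/2$ to each of $(1\pm f/\sqrt n)P_0$ has mean $P_0$. Its reciprocal BF is asymptotically at least $F_Z(x)/2$, with $x=\int f\phi\,dP_0$. By (A3), the supremum of $2\log F_Z(x)$ over a $j$-dimensional space of such $f$ is $\chi^2_j$. Since $j$ is arbitrary, the minimum over all priors with mean $P_0$ tends to zero.

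## 5 Gamma and conjugate normal mixtures

We now drop (A1)–(A3). Put $\psi_\theta=k(\cdot;\theta)/g_0-1$, with its $L^2(g_0)$ norm.

**Theorem 3.** *Suppose that $\sup_{y>0}y^2P_0(\|\psi_\theta\|>y)<\infty$ and that the operator $\mathcal C$ in (1) is not Hilbert–Schmidt. Then $\underline{BF}_n(\mathcal N)\to0$ in probability under the parametric model.*

**Proposition 1.** *The hypotheses of Theorem 3 hold, for all values of the hyperparameters, in the following models.*

*(a) The kernel is gamma with shape $\vartheta_1$ and rate $\vartheta_2$, which under $P_0$ are independent and $gamma(\zeta_i,\gamma_i)$, $i=1,2$.*

*(b) The kernel is $N(\mu,\varsigma^2)$, and under $P_0$ we have $\varsigma^{-2}\sim gamma(\zeta,\gamma)$ and $\mu\mid\varsigma\sim N(\mu_0,c_0^2\varsigma^2)$.*

Model (a) is the one used by Argiento *et al.* (2008). If their criterion is applied over its whole domain $[0,1)\times(0,\infty)$, it discards the true parametric model with probability tending to one. The proof uses values of $\sigma$ tending to 1 and of $\kappa$ tending to infinity, so the conclusion does not apply to a grid held fixed as $n$ grows.

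The divergence is at most polynomial, and a decreasing threshold corrects it.

**Proposition 2.** *For every kernel, $P_0$, $n$ and $\varepsilon>0$,*
$$\mathbb P_0\{\underline{BF}_n(\mathcal N)\le\varepsilon\}\le e\,n^3\varepsilon .$$
*The rule which rejects the parametric model when $\underline{BF}_n(\mathcal N)\le n^{-5}$ is almost surely correct for all large $n$. This holds under $g_0$, and under every other density in the Kullback–Leibler support of some NGG mixture.*

The two regimes do not exhaust all models. For example, neither covers the normal location kernel with a normal $P_0$. We also do not determine the exact rate in Theorem 3, which we expect to be very slow.

## Appendix

Lemmas 1–4 assume (A1)–(A3). Call $w\in\mathcal K$ *finite* if $s$ has finitely many nonzero terms and $S=\|s\|_2$. Every $w$ is a limit of finite points with the same $S$: keep the first terms of $s$ and add many small equal terms. Put
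$$\Lambda(x)=\{2\log(e+\|x\|)\}^{d+1/2}.$$

**Lemma 1.** *The law of $x_w$ is weakly continuous in $w$, and $\mathbb P(\|x_w\|>Sy)\le2e^{-cy^2}$ for $y>0$. The map $(z,w)\mapsto L_z(w)$ is continuous.*

*Proof.* The covariance of $x_w$ is $S^2\Sigma$, and $\Sigma$ has finite trace, so the laws are tight for bounded $S$. For $h\in\ell^2$ and $\beta=\langle h,\Sigma h\rangle$,
$$\mathbb Ee^{i\langle h,x_w\rangle}=e^{-S^2\beta/2}\prod_le^{s_l^2\beta/2}\,\mathbb Ee^{is_l\langle h,\phi(\tau_1)\rangle}.$$
The $l$-th factor is $1+O(s_l^3)$, and $\sum_{l>j}s_l^3\le S^3/\sqrt j$. Hence the product is continuous in $w$, which proves weak continuity.

For finite $w$ the tail bound is Hoeffding's inequality in Hilbert space (Pinelis, 1994), and it passes to limits. Together with $F_z(x)\le e^{\|z\|\|x\|}$, it gives the uniform integrability needed for the last claim. □

Since $\log(e+Sy)\le\log(e+S)+\log(e+y)$, the tail bound also yields
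$$\mathbb Ee^{2\Lambda(x_w)}\le\exp\{C\log^{d+1/2}(e+S)\}.\tag{5}$$

For a finite signed measure $\xi$ of total mass zero, write $\xi(f)=\int f\,d\xi$ and
$$N(\xi)=\sup_{\alpha\ne0}|\xi(\theta^\alpha)|/H_{|\alpha|}.$$
For a density $g$, put $D(g)=n\int(\sqrt g-\sqrt{g_0})^2$. If $x=\xi(\phi)$, then $\xi(\theta^\alpha)=\mathbb E_0[h_\alpha(V)\langle x,\chi(V)\rangle]$. By (A3) and the Cauchy–Schwarz inequality,
$$N(\xi)\le\|x\|_\Gamma,\qquad N\big(\sqrt n(P-P_0)\big)^2\le4D(g_P).\tag{6}$$

The next lemma is the quadrature estimate described in the Introduction. It uses Theorem 1.1 of Rudelson and Vershynin (2015): if finitely many independent real variables have densities bounded by $K$, then the orthogonal projection of their vector on any $J$-dimensional subspace has density at most $(CK)^J$, with $C$ universal.

**Lemma 2.** *Let $s_l\ge0$ be summable, $S=\|s\|_2$, $\xi=\sum_ls_l(\delta_{\tau_l}-P_0)$ and $x=\xi(\phi)$. For each $c_1>0$ there are $c,C>0$, not depending on $s$, such that*
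$$\mathbb E\exp\{\Lambda(x)-c_1N(\xi)^2\}\le\Psi(S):=C\exp\{-c\log^{d+3/4}(e+S)\}.$$

*Proof.* By (5) and Cauchy–Schwarz, it suffices to bound $\mathbb Ee^{-2c_1N(\xi)^2}$ by $\exp\{-c\log^{d+3/4}S\}$ for large $S$.

Let $m=\lceil(\log S)^{1-1/(4d)}\rceil$, and let $u(\theta)\in\mathbb R^J$ list the monomials of degree at most $m$. Then $J\ge c(\log S)^{d-1/4}$, while $J$, $C^m$ and $H_{2m}$ are all $S^{o(1)}$. The normalized Legendre polynomials of degree at most $m$ have coefficients bounded by $C^m$. So (A1) gives, in the order of symmetric matrices,
$$\Omega:=\int uu^\top dP_0\succeq C^{-m}I .$$

Let $A$ be the event that $|\xi(\theta^\alpha)|\le S^{1/2}$ for all $|\alpha|\le2m$. Outside $A$ we have $N(\xi)\ge S^{1/4}$. Call an event *negligible* if its probability is at most $CJ^2\exp(-S^{0.05}/2)$. We show that, after removing a negligible event, $A$ has probability at most $(CS^{-0.05})^J$. This proves the lemma.

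*Step 1. On $A$, outside a negligible event,*
$$B:=\sum_ls_l^2\,u(\tau_l)u(\tau_l)^\top\succeq3S^{1.8}I .$$
Call $l$ small if $s_l\le S^{0.9}$ and large otherwise. Put $S_0^2=\sum_{\rm small}s_l^2$ and $\Delta_l=u(\tau_l)u(\tau_l)^\top-\Omega$.

Suppose first that $S_0\ge S^{0.95}$. Then $\sum_{\rm small}s_l^4\le S_0^4S^{-0.1}$. By Hoeffding's inequality, outside a negligible event all entries of $\sum_{\rm small}s_l^2\Delta_l$ are at most $S_0^2S^{-0.025}$ in absolute value. Hence
$$B\succeq S_0^2(\Omega-JS^{-0.025}I)\succeq S^{1.9-o(1)}I .$$

Suppose next that $S_0<S^{0.95}$. Then $\sum_{\rm large}s_l\ge(S^2-S_0^2)^{1/2}\ge S/2$. Outside a negligible event, the entries of $\sum_{\rm small}s_l\Delta_l$ are bounded by $S^{0.975}$. On $A$, those of $\sum_ls_l\Delta_l=\xi(uu^\top)$ are bounded by $S^{1/2}$. Therefore
$$\sum_{\rm large}s_l\,u(\tau_l)u(\tau_l)^\top\succeq\tfrac12S\,\Omega-2JS^{0.975}I\succeq S^{1-o(1)}I .$$
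Since $s_l^2\ge S^{0.9}s_l$ for large $l$, we again have $B\succeq S^{1.9-o(1)}I$.

*Step 2. Linearization.* Divide $[-1,1]$ into intervals of length $\eta=1/\lceil S^{1/4}\rceil$. Let $\tau_l^\circ$ be $\tau_l$ with its first coordinate rounded down to the grid, and let $\eta y_l$ be the rounding error. Given $\tau^\circ=(\tau_l^\circ)$, the $y_l$ are independent, with uniformly bounded densities on $[0,1]$ by (A1).

Define $B^\circ$ like $B$, using the $\tau_l^\circ$. Then $\|B-B^\circ\|\le2mJ\eta S^2\le S^{1.8}$. So $B^\circ\succeq2S^{1.8}I$ whenever the conclusion of Step 1 holds.

Let $f(\theta)\in\mathbb R^J$ have coordinates $\theta_1\theta^\alpha/(\alpha_1+1)$, $|\alpha|\le m$, so that $\partial f/\partial\theta_1=u$. Taylor's formula gives
$$f(\tau_l)=f(\tau_l^\circ)+\eta y_lu(\tau_l^\circ)+r_l,\qquad\|r_l\|_\infty\le m\eta^2 .$$
By Hoeffding's inequality given $\tau^\circ$, the coordinates of $\sum_ls_l\{r_l-\mathbb E(r_l\mid\tau^\circ)\}$ are bounded by $mS^{0.525}$ outside a negligible event. On $A$ we also have $\|\xi(f)\|_\infty\le S^{1/2}$. When both bounds hold, the vector
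$$X=\eta\sum_ls_ly_lu(\tau_l^\circ)$$
lies in a cube of side $S^{0.6}$ determined by $\tau^\circ$.

Fix $\tau^\circ$ with $B^\circ\succeq2S^{1.8}I$. Choose finitely many indices whose contribution $B'$ to $B^\circ$ is at least $S^{1.8}I$, and condition on the other $y_l$. The matrix with columns $B'^{-1/2}s_lu(\tau_l^\circ)$, for the chosen $l$, has orthonormal rows. By the theorem of Rudelson and Vershynin, $X$ has conditional density at most
$$C^J\eta^{-J}(\det B')^{-1/2}\le(CS^{-0.65})^J .$$
The cube thus has conditional probability at most $(CS^{-0.05})^J$. □

**Lemma 3.** *For $0<\varepsilon<1$ there is a function $M_\varepsilon:\ell^2\to(-\infty,\infty]$ such that*
$$\log F_z(x)\le M_\varepsilon(z)+\Lambda(x)-\tfrac\varepsilon2\|x\|_\Gamma^2\quad\text{for all }x,z.\tag{7}$$
*The variables $M_\varepsilon(Z_n)$ are finite and bounded in probability, and $\mathbb Ee^{\gamma M_\varepsilon(Z)}<\infty$ for $0<\gamma<1-\varepsilon$.*

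*Proof.* For $j\ge0$ let $r_j=\exp(2^j)$, and put
$$Q_j(z)=\tfrac12\big\langle z,\{(1-\varepsilon)\Gamma+r_j^{-2}I\}^{-1}z\big\rangle,\qquad M_\varepsilon(z)=\tfrac12+\sup_j\{Q_j(z)-2^{j(d+1/2)}\}.$$
Completing the square gives
$$\langle x,z\rangle\le Q_j(z)+\tfrac12(1-\varepsilon)\|x\|_\Gamma^2+\tfrac12\|x\|^2/r_j^2 .$$
The least $j$ with $\|x\|\le r_j$ satisfies $2^j\le2\log(e+\|x\|)$, and (7) follows.

Let $\mu_i$ be the eigenvalues of $\Gamma$, and $\beta_i=\mu_i/\{(1-\varepsilon)\mu_i+r_j^{-2}\}$. By (2), all but $C2^{jd}$ diagonal entries of $\Gamma$ have total at most $r_j^{-2}$. The same is then true of its eigenvalues. Hence $\mathbb E_0Q_j(Z_n)=\frac12\sum_i\beta_i\le C2^{jd}$, and
$$\mathbb P_0\{M_\varepsilon(Z_n)>y+\tfrac12\}\le\sum_j\frac{C2^{jd}}{y+2^{j(d+1/2)}}\to0\quad\text{as }y\to\infty .$$

Finally, $\gamma\beta_i\le\gamma/(1-\varepsilon)<1$, so $\mathbb Ee^{\gamma Q_j(Z)}=\prod_i(1-\gamma\beta_i)^{-1/2}\le\exp(C2^{jd})$. Multiply by $\exp(-\gamma2^{j(d+1/2)})$ and sum over $j$. □

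Combining (6), (7) and Lemma 2 gives
$$L_z(w)\le e^{M_\varepsilon(z)}\Psi(S),\qquad\mathbb Ee^{-\varepsilon\|x_w\|_\Gamma^2}\le\Psi(S),\tag{8}$$
with constants depending on $\varepsilon$. These bounds hold first for finite $w$, and then for all $w$ by Lemma 1.

The next lemma controls the likelihood where its quadratic approximation fails. The device of shrinking a convex set towards a point is familiar from Blum and Kalai (1999).

**Lemma 4.** *With the supremum taken over all probabilities $P$ on $\Theta$,*
$$\sup_P\{\log F_n(g_P)+D(g_P)/64\}=O_P(\log^dn).$$

*Proof.* First let $\mathcal G$ be a compact convex set of densities which contains $g_0$ and has affine dimension at most $J\ge1$. We claim that, uniformly in $\mathcal G$ and $n$,
$$\sup_{g\in\mathcal G}\{\log F_n(g)+D(g)/32\}=O_P(J).\tag{9}$$

Let $K=\{g\in\mathcal G:D(g)\le J\}$. Normalize Lebesgue measure on the affine hull of $\mathcal G$ so that $K$ has volume 1. Since $D$ is convex and $D(g_0)=0$, the set $\{D\le rJ\}$ has volume at most $r^J$ for $r\ge1$. Also $\mathbb E_0F_n(g)^{1/2}\le e^{-D(g)/2}$. So $R=\int_{\mathcal G}F_n^{1/2}e^{D/4}$ satisfies
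$$\mathbb E_0R\le\sum_{r=1}^\infty r^Je^{-(r-1)J/4}\le C^J .$$

For $g\in\mathcal G$ and $f\in K$, put $\bar f=(f+g_0)/2$ and $g_f=(g+\bar f)/2$. Then $F_n(g_f)^2\ge F_n(g)F_n(\bar f)$. The pointwise bound $|\sqrt g-\bar f^{1/2}|\le4|\sqrt{g_f}-\bar f^{1/2}|$ and the triangle inequality give $D(g)\le32D(g_f)+50J$. Restrict the integral $R$ to $\{g_f:f\in K\}$ and apply Jensen's inequality. This yields
$$R\ge4^{-J}F_n(g)^{1/4}\exp\{D(g)/128-J+Y/4\},\qquad Y=\int_K\log F_n(\bar f)\,df .$$
For $y\ge1/2$, both $(\log y)^2$ and $y-1-\log y$ are at most $C(\sqrt y-1)^2$. Since $Y$ is a sum of $n$ i.i.d. terms, it follows that $|\mathbb E_0Y|\le CJ$ and $\operatorname{Var}Y\le CJ$. Neither $R$ nor $Y$ depends on $g$, so (9) holds.

Now choose $m=\lceil C\log n\rceil$ so that $E=\sum_{|\alpha|>m}\rho^{-|\alpha|}|\chi_\alpha|$ has mean $e_n\le1/n$. The densities
$$\tilde g_P=\frac{g_0}{1+e_n}\Big(E+\sum_{|\alpha|\le m}\rho^{-|\alpha|}\chi_\alpha\int T_\alpha\,dP\Big)$$
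satisfy $g_P\le(1+e_n)\tilde g_P$. Hence $F_n(g_P)\le eF_n(\tilde g_P)$ and $\|g_P-\tilde g_P\|_1\le2/n$, so that $D(g_P)\le2D(\tilde g_P)+4$. Apply (9) to the convex hull of $g_0$ and the $\tilde g_P$, which has dimension $O(\log^dn)$. □

**Proof of Theorem 1.** By Lemma 1, $z\mapsto L_z$ is continuous for uniform convergence on each set $\{S\le r\}$. By (8) and Lemma 3, the suprema of $L_{Z_n}$ and $L_Z$ over $\{S>r\}$ are at most tight multiples of $\Psi(r)$. The first two assertions follow from the convergence in law of $Z_n$.

For the last assertion it suffices to consider deterministic weights $p$. Put $\xi=\sqrt n(P-P_0)$ and $x=\xi(\phi)$. We must show that $\mathbb E|F_n(g_P)-F_{Z_n}(x)|\to0$ in probability, uniformly in $p$, where the expectation is over the atoms.

By the fourth moment in (2), $\max_i\|\chi(V_i)\|=O_P(n^{1/4})$, and $n^{-1}\sum_i\chi(V_i)\otimes\chi(V_i)$ is within $O_P(n^{-1/2})$ of $\Gamma$. Expanding the logarithm of (3) to second order, with a total cubic remainder $O_P(\|x\|^3n^{-1/2})$, gives
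$$\sup_{P:\ \|x\|\le n^{1/8}}|\log F_n(g_P)-\log F_{Z_n}(x)|=o_P(1).\tag{10}$$
By (8), the region $\|x\|\le n^{1/8}$ therefore contributes $o_P(1)$, uniformly in $p$.

If $\|x\|>n^{1/8}$, then $\Lambda(x)\ge c\log^{d+1/2}n$. By (6), (7) and Lemma 4, with probability tending to one every such $P$ satisfies
$$F_n(g_P)+F_{Z_n}(x)\le\big(1+e^{M_{1/2}(Z_n)}\big)\exp\{\Lambda(x)-N(\xi)^2/256\}.$$
Consider the expectation of the last exponential on $\{\|x\|>n^{1/8}\}$. If $\sqrt n\|p\|_2>r$, it is at most $\Psi(r)$ by Lemma 2. If $\sqrt n\|p\|_2\le r$, it tends to zero uniformly, by (5) and Lemma 1. Let $n\to\infty$ and then $r\to\infty$. □

We turn to the NGG weights. Dividing the Poisson points by $b>0$ leaves the weights unchanged and turns the intensity into
$$\nu(ds)=a\,s^{\delta-2}e^{-bs}ds,\qquad\delta=1-\sigma,\quad a=\kappa b^{-\sigma}/\Gamma(\delta).$$
As $b$ varies with $(\sigma,\kappa)$ fixed, $\int(s\wedge1)\,d\nu$ takes every positive value. So the next lemma applies to any sequence in $\mathcal N$. It does not involve the kernel.

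**Lemma 5.** *Let $q_n\in\mathcal N$ have intensity $\nu_n$ with parameters $(a_n,b_n,\delta_n)$ and $\int(s\wedge1)\,d\nu_n\sim\sqrt n$. Let $J_l$ be its ranked points, $T=\sum J_l$ and $v_n=\int(s^2\wedge1)\,d\nu_n$.*

*(a) If $v_n\to\infty$, then $\sqrt n\|p\|_2\to\infty$ in probability.*

*(b) If $v_n\to t<\infty$ and $b_n\to\infty$, then $q_n^{(n)}$ converges to the point mass at $(\sqrt t,0)$.*

*(c) If $v_n$ is bounded and $b_n\to b<\infty$, then $\delta_n\to0$ and $a_n$ is bounded. If moreover $a_n\to a$, then $T/\sqrt n\to1$ in probability and $q_n^{(n)}\to q_{a,b}$.*

*Proof.* (a) The sum $\sum(J_l^2\wedge1)$ has mean $v_n$ and variance at most $v_n$, so $\|J\|_2\to\infty$ in probability. Also $\sum(J_l\wedge1)=O_P(\sqrt n)$, and this sum bounds the number of points above 1. Applying Cauchy–Schwarz to those points gives $T\le O_P(\sqrt n)+O_P(n^{1/4})\|J\|_2$. Hence $\sqrt n\|J\|_2/T\to\infty$.

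In the other two cases, the sum of the points below 1 has mean $\sim\sqrt n$ and bounded variance.

(b) The measure $s^2\nu_n(ds)$ is a multiple of the $gamma(1+\delta_n,b_n)$ law, which concentrates at 0. Hence $J_1\to0$ and $\|J\|_2^2\to t$ in probability, and $T/\sqrt n\to1$.

(c) We have $v_n\ge a_ne^{-b_n}/2$ and $\int(s\wedge1)\,d\nu_n\le a_n/\delta_n+v_n$. These give the first claim. If $a_n\to a$, then $(s^2\wedge1)\nu_n(ds)$ converges in total variation to $(s^2\wedge1)as^{-2}e^{-bs}ds$. So the points above any $\eta>0$ converge in law, while the squares of those below $\eta$ have expected sum $O(\eta)$. The remaining claims follow. □

**Proof of Theorem 2.** (i) For nonnegative $L\in C_0(\mathcal K)$, put $\mathcal V_n(L)=\sup_{q\in\mathcal Q}\int L\,dq^{(n)}$. These functionals are 1-Lipschitz. By Theorem 1 it is enough to find their pointwise limits.

For $\mathcal Q=\mathcal S$ the limit is $\max L$, since finite points are dense and each is attained for large $n$.

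For $\mathcal Q=\mathcal N$, Lemma 5 shows that every subsequential limit of $\int L\,dq_n^{(n)}$ is $0$, or $L(\sqrt t,0)$, or $\int L\,dq_{a,b}$ with $a,b\ge0$. Every pair $a,b>0$ occurs, by taking $(a_n,b_n,\delta_n)=(a,b,a/\sqrt n)$. The arguments for (b) and (c), applied with $\delta=0$ to the unnormalized points, show that $q_{a,b}$ is continuous on $[0,\infty)^2$, and that $q_{tb,b}$ tends to the point mass at $(\sqrt t,0)$ as $b\to\infty$. So the limit is $\sup_{a,b>0}\int L\,dq_{a,b}$, and $W_{\mathcal D}\le W_{\mathcal N}$.

If $\sigma\le\sigma_0$, case (c) cannot occur. Every $t>0$ occurs with $\delta_n=1$, $a_n=n/t$ and $b_n=\sqrt n/t$. So the limit is $\max_tL(\sqrt t,0)$. Finally, $L_Z(0,0)=1$.

(ii) By (8), $W_{\mathcal S}\le C_\varepsilon e^{M_\varepsilon(Z)}$ for every $\varepsilon\in(0,1)$. Lemma 3 then gives $\mathbb EW_{\mathcal S}^\gamma<\infty$ for all $\gamma\in(0,1)$, which proves the upper bound.

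For the lower bound, $\lambda_1>0$ by (A3). The first factor of (4) is independent of the product of the others, which is positive. The normal tail gives
$$\mathbb P(W_{\mathcal D}\ge y)\ge y^{-1-1/(t\lambda_1)+o(1)}\quad\text{as }y\to\infty,$$
and $t$ is arbitrary.

(iii) Fix $\theta_0\in\Theta$ and put $x_0=\phi(\theta_0)$. By (6), $\|x_0\|_\Gamma>0$. Fix $z$ with $M_{1/2}(z)<\infty$, and put $z_r=z+r\Gamma x_0$. Then
$$F_{z_r}(x)=F_{z_r}(rx_0)\,F_z(x-rx_0).$$
We compare the expectations of the last factor as $r\to\infty$.

Let $w\sim q_{1,0}$. With probability at least $cr^{-2-d}$, exactly one point exceeds 1, it lies in $[r,r+1]$, its atom is within $1/r$ of $\theta_0$, and the other points contribute at most $C$ to $\|x_w\|$. On this event $\|x_w-rx_0\|\le C$. So $\mathbb EF_z(x_w-rx_0)\ge c(z)r^{-2-d}$.

For the Gaussian points, (7) and Cauchy–Schwarz give
$$\mathbb EF_z(\sqrt t\,G-rx_0)\le C(z)\,e^{C\log^{d+1/2}(t+r)}\Big(\mathbb Ee^{-\|\sqrt tG-rx_0\|_\Gamma^2/2}\Big)^{1/2}.$$
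If $t\le r$, the last expectation is at most $Ce^{-cr}$. If $t>r$, it is at most $\Psi(\sqrt t)$, by Anderson's inequality and (8). Hence the supremum over $t$ of the left side is $o(r^{-2-d})$.

It follows that, when $Z$ is replaced by $Z+r\Gamma x_0$, the probability of $W_{\mathcal N}>W_{\mathcal D}$ tends to one as $r\to\infty$. By the Cameron–Martin theorem the shifted law is equivalent to that of $Z$, which proves (iii). □

**Proof of Theorem 3.** We work in $\mathsf H$. Let $A=\sup_yy^2P_0(\|\psi_\theta\|>y)$. Then $\int\|\psi_\theta\|^{3/2}dP_0<\infty$, $\int\psi_\theta\,dP_0=0$, and $\mathcal C=\int\psi_\theta\otimes\psi_\theta\,dP_0$ as a quadratic form. Let $Z$ now be an isonormal Gaussian process on $\mathsf H$, and put $F(x)=\exp\{Z(x)-\|x\|^2/2\}$.

*Step 1. Finite-dimensional limits.* Fix $a,b>0$. Let $(s_l,\tau_l)$ be a Poisson process with intensity $\nu(ds)P_0(d\theta)$, where $\nu(ds)=as^{-2}e^{-bs}ds$, and put
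$$x=\lim_{\eta\to0}\sum_{s_l>\eta}s_l\psi_{\tau_l}.$$
Independent centred vectors in Hilbert space satisfy $\mathbb E\|\sum X_l\|^{3/2}\le C\sum\mathbb E\|X_l\|^{3/2}$. So the points below $\eta$ contribute $O(\eta^{1/2})$ to this moment, and the limit exists in $L^{3/2}$. Let $L(a,b)$ be the average of $F(x)$ over the law of $x$.

Let $q_n$ be the NGG prior with parameters $(a,b,a/\sqrt n)$ in Lemma 5. Under $q_n$,
$$x_n:=\sqrt n\,(g_P/g_0-1)=\frac{\sqrt n}T\sum_lJ_l\psi_{\tau_l}.$$
By Lemma 5(c) and the same bound on small points, $x_n$ converges in law to $x$ in $\mathsf H$.

Write $F_n[y]=F_n((1+y/\sqrt n)g_0)$. For finitely many bounded $y\in\mathsf H$, the $F_n[y]$ converge jointly in law to the $F(y)$. For bounded $y$ and large $n$, the Hellinger bound on product measures gives $\mathbb E_0|F_n[x_n]-F_n[y]|\le2\wedge3\|x_n-y\|$. Likewise $\mathbb E|F(x)-F(y)|\le2\wedge\|x-y\|$.

Now approximate $x_n$ and $x$ by their images under a map which takes finitely many bounded values and is almost everywhere continuous for the law of $x$. This shows that $1/BF_n(q_n)$ converges in law to $L(a,b)$, jointly for finitely many pairs $(a,b)$. It therefore suffices to find a sequence of pairs along which $L$ is almost surely unbounded.

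*Step 2. Choice of the sequence.* For integers $b\ge1$, put
$$\mathcal C_b=\int(1-e^{-b/\|\psi_\theta\|})\,\psi_\theta\otimes\psi_\theta\,P_0(d\theta).$$
Its trace is at most $b\int\|\psi_\theta\|\,dP_0$, and $\mathcal C_b\to\mathcal C$ weakly. Fatou's lemma for the matrix entries gives $\|\mathcal C_b\|_{HS}\to\infty$. Take $t=1/\|\mathcal C_b\|_{HS}$ and $a=tb$, and write $L_b=L(a,b)$. Then $\int s^2d\nu=t\to0$. We consider only $b$ with $t\le1$.

Split $x=x'+x''$ into the compensated sums over the points with $s\|\psi_\theta\|\le1$ and with $s\|\psi_\theta\|>1$. Since $\int\|\psi_\theta\|1\{\|\psi_\theta\|>1/s\}\,dP_0\le2As$, we have $\mathbb E\|x''\|\le4At$. Hence the average $L_b'$ of $F(x')$ satisfies $\mathbb E|L_b-L'_b|\to0$.

The Lévy measure $\pi$ of $x'$ is carried by the unit ball of $\mathsf H$. The covariance of $x'$ is $R=t\,\mathcal C_b$, and
$$\|R\|\le t,\qquad\int\langle y,Ry\rangle\,\pi(dy)=\operatorname{tr}R^2=1.\tag{11}$$

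*Step 3. Uniform integrability.* We use a truncated second moment, as in Ingster and Suslina (2003). Let
$$K(h)=\log\mathbb Ee^{\langle x',h\rangle}=\int\big(e^{\langle y,h\rangle}-1-\langle y,h\rangle\big)\pi(dy)\ge0 .$$
For $\|h\|\le1$ we have $K(h)\le\langle h,Rh\rangle\le1$. By Tonelli's theorem and (11),
$$\mathbb EK(x')=\int(e^{K(y)}-1)\,\pi(dy)\le2 .$$
Let $L'_{b,M}$ be the average of $F(x')1\{K(x')\le M\}$. Then $\mathbb E|L_b'-L'_{b,M}|\le2/M$. Since $\mathbb EF(x)F(y)=e^{\langle x,y\rangle}$,
$$\mathbb E(L'_{b,M})^2\le\mathbb E\big[e^{K(x')}1\{K(x')\le M\}\big]\le e^M .$$
So $(L_b')$ is uniformly integrable, and hence so is $(L_b)$.

*Step 4. Divergence.* Let $R$ have eigenvalues $r_j$ and eigenvectors $e_j$, and put
$$U_b=2^{-1/2}\sum_jr_j\{Z(e_j)^2-1\}.$$
By (11), $U_b$ is asymptotically standard normal. It is asymptotically independent of any fixed $Z(f_1),\dots,Z(f_i)$, because compressing $R$ to the orthogonal complement of these vectors changes it by at most $2t\sqrt i$ in Hilbert–Schmidt norm.

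The variable $L_b'$ is the density of the law of $Z+\langle x',\cdot\rangle$, with $x'$ independent of $Z$. This shift changes each fixed $Z(f)$ by $o_P(1)$, and it adds to $U_b$ the quantity
$$\sqrt2\,Z(Rx')+2^{-1/2}\langle x',Rx'\rangle .$$
The first term has variance $2\operatorname{tr}R^3\le2t$. The variable $\langle x',Rx'\rangle$ has mean 1 and variance
$$2\operatorname{tr}R^4+\int\langle y,Ry\rangle^2\pi(dy)\le2t^2+t .$$

Let $\bar\Phi$ be the standard normal tail. We have shown that, for every $u$ and every bounded continuous function $Y$ of finitely many coordinates of $Z$,
$$\mathbb E[Y1\{U_b>u\}]\to\bar\Phi(u)\,\mathbb EY,\qquad\mathbb E[L_bY1\{U_b>u\}]\to\bar\Phi(u-2^{-1/2})\,\mathbb EY .$$
By uniform integrability, both limits extend to all bounded measurable functions $Y$ of $Z$. Taking $Y=1\{\sup_bL_b\le M\}$ gives
$$\bar\Phi(u-2^{-1/2})\,\mathbb EY\le M\,\bar\Phi(u)\,\mathbb EY .$$
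The ratio of the two tails tends to infinity with $u$, so $\mathbb EY=0$. Thus $\sup_bL_b=\infty$ almost surely. □

**Proof of Proposition 1.** We first note a criterion for non-compactness. Suppose that sets $A_u$ satisfy $\varepsilon_u:=\mathbb P_0(V\in A_u)\to0$ and
$$\int\mathbb P_\theta(V\in A_u)^2P_0(d\theta)\ge c\,\varepsilon_u>0.\tag{12}$$
Then $f_u=(1_{A_u}-\varepsilon_u)/\sqrt{\varepsilon_u}$ tends weakly to 0, while $\langle f_u,\mathcal Cf_u\rangle\ge c-\varepsilon_u$. So $\mathcal C$ is not compact, and in particular not Hilbert–Schmidt.

(a) We have $vk(v;\theta)=(\vartheta_2v)^{\vartheta_1}e^{-\vartheta_2v}/\Gamma(\vartheta_1)\le\vartheta_1$. For $v\ge1$, integrating over $\vartheta_1\in[1,2]$ and $\vartheta_2v\in[1/2,1]$ gives $vg_0(v)\ge cv^{-\zeta_2}$. For $v<1$, put $y=1+|\log v|$. Integrating over $\vartheta_1y\in[1/2,1]$ and $\vartheta_2\in[1,2]$ gives $vg_0(v)\ge cy^{-1-\zeta_1}$. Hence
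$$\|\psi_\theta\|^2\le\mathbb E_\theta\frac{k(V;\theta)}{g_0(V)}\le C\vartheta_1\,\mathbb E_\theta\big[V^{\zeta_2}+(1+|\log V|)^{1+\zeta_1}\big].$$

Write $V=Y/\vartheta_2$ with $Y\sim gamma(\vartheta_1,1)$. Then $\mathbb E_\theta Y^{\zeta_2}\le C(1+\vartheta_1)^{\zeta_2}$ and $\mathbb P_\theta(\log Y<-y)\le2e^{-\vartheta_1y}$. It follows that
$$\|\psi_\theta\|^2\le C\big\{(1+\vartheta_1)^{1+\zeta_2}\vartheta_2^{-\zeta_2}+\vartheta_1^{-\zeta_1}+(1+\vartheta_1)^2(1+|\log\vartheta_2|)^{1+\zeta_1}\big\}.$$
Now $P_0(\vartheta_i^{-\zeta_i}>y)\le C/y$, and such a bound survives multiplication by an independent integrable factor. The third term is integrable. So $P_0(\|\psi_\theta\|^2>y)\le C/y$, as required.

Take $A_u=(u,\infty)$. Then $\varepsilon_u=\mathbb P(\vartheta_2<Y/u)\le Cu^{-\zeta_2}$. The set $\{1\le\vartheta_1\le2,\ \vartheta_2<1/u\}$ has $P_0$-probability at least $cu^{-\zeta_2}$, and on it $\mathbb P_\theta(V>u)\ge e^{-1}$. This proves (12).

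(b) We may take $\mu_0=0$ and write $\mu=c_0\varsigma Y$, with $Y$ standard normal and independent of $\varsigma$. Here $g_0$ is a Student density, so $1/g_0(v)\le C(1+|v|^{2\zeta+1})$. Since $k\le1/\varsigma$,
$$\|\psi_\theta\|^2\le C\{\varsigma^{-1}+\varsigma^{2\zeta}(1+|Y|)^{2\zeta+1}\}.$$
The first term is integrable, and $P_0(\varsigma^{2\zeta}>y)\le C/y$. This gives the tail condition.

For $A_u=\{|v|>u\}$ we have $\varepsilon_u\le Cu^{-2\zeta}$. The set $\{\varsigma>u\}$ has probability at least $cu^{-2\zeta}$, and on it $\mathbb P_\theta(V\in A_u)\ge0.3$. Again (12) holds. □

**Proof of Proposition 2.** We bound a sum of the type introduced by Shtarkov (1987). Summing over the partitions $\pi$ of $\{1,\dots,n\}$,
$$\frac1{BF_n(q)}=\sum_\pi p_q(\pi)\prod_{B\in\pi}\int\prod_{i\in B}\frac{k(V_i;\theta)}{g_0(V_i)}\,P_0(d\theta),$$
where $p_q$ is the partition law induced by $q$. Each product has mean 1 under $\mathbb P_0$. Hence
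$$\mathbb E_0[1/\underline{BF}_n(\mathcal N)]\le\sum_\pi\sup_{q\in\mathcal N}p_q(\pi).$$

Put $\delta=1-\sigma$, and let $(y)_j$ denote the rising factorial. The NGG partition has Gibbs form (Lijoi *et al.*, 2007): $p_q(\pi)$ is a function of the number of blocks, multiplied by $\prod_{B\in\pi}(\delta)_{|B|-1}$. Group the partitions by their numbers of blocks and of singletons, which gives at most $n^2$ groups. Within a group, $p_q(\pi)$ is proportional to
$$\omega_\delta(\pi)=\prod_{|B|\ge2}(1+\delta)_{|B|-2}.$$

We have $0\le\partial_\delta\log\omega_\delta\le n$. So $\delta'=\lceil n\delta\rceil/n$ satisfies $\omega_\delta\le\omega_{\delta'}\le e\,\omega_\delta$. Thus $p_q(\pi)\le e\,\omega_{\delta'}(\pi)/\sum\omega_{\delta'}$, the sum being over the group of $\pi$. There are $n$ values of $\delta'$, so $\sum_\pi\sup_qp_q(\pi)\le en^3$. Markov's inequality gives the stated bound, and the Borel–Cantelli lemma gives consistency under $g_0$.

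Finally, let the data have density $f\neq g_0$ in the Kullback–Leibler support of the mixture with prior $q\in\mathcal N$. By Schwartz (1965), the ratio of the marginal likelihood to $\prod_if(V_i)$ almost surely exceeds $e^{-n\varepsilon}$ for all large $n$, for every $\varepsilon>0$. By the strong law, $\prod_ig_0(V_i)/f(V_i)$ decays exponentially. So $BF_n(q)$ decays exponentially, and it is eventually below $n^{-5}$. □
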